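\documentclass{article}
\usepackage{fullpage,amssymb,mathtools,amsthm,natbib,hyperref}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\CBR}{\mathrm{CBR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\swap}{\mathrm{swap}}
\newcommand{\dyn}{\mathrm{dyn}}
\newcommand{\fea}{\mathrm{fea}}
\newcommand{\con}{\mathrm{con}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\LU}{L_{\mathcal U}}
\newcommand{\LC}{L_{\mathcal C}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of Dynamic Regret Bounds\\ for Constrained Online Omniprediction}
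\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bechavod, Lu and Roth showed that one sequence of forecasts can give many constrained decision makers low swap regret and low constraint violation on many subsequences at once, and hence low dynamic regret. We give a short, self-contained proof. Our forecaster keeps the expected total wealth of a finite set of gamblers nearly constant. One application of Markov's inequality then limits the winnings of every gambler, and each guarantee follows by inspecting one kind of bet. The argument needs no minimax theorem, experts subroutine, Freedman or Azuma inequality, or intermediate notion of calibration. It also gives better bounds: the dependence on the feasibility margin $\lambda$ drops from $1/\lambda^2$ to $1/\lambda$, and the rate with no margin drops from $\tilde O(T^{2/3})$ to $\tilde O(\sqrt T)$.
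\end{abstract}

\section{Introduction}

A decision maker with long term constraints takes an action $a_t\in\cA$ in each of $T$ rounds, and then sees an adversarial outcome $y_t$. She earns $u(a_t,y_t)$ and is charged $c_j(a_t,y_t)$ against each of $J$ constraints. On a set of rounds $S$ she would like to keep two quantities small:
\[
\max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t)
\qquad\text{and}\qquad
\max_{\phi}\sum_{t\in S}\bigl(u(\phi(a_t),y_t)-u(a_t,y_t)\bigr).
\]
The first is her cumulative constraint violation. The second is her swap regret, in which $\phi$ ranges over maps into the actions that are feasible throughout $S$. Control of swap regret on every interval gives control of \emph{dynamic} regret, in which the benchmark may change from time to time.

In the omniprediction version of this problem \citep{BLR25a}, many such agents rely on a single public forecast of $y_t$. The main result of \citet{BLR25b} is that a forecaster can make both quantities $\tilde O(\sqrt{|S|})$, for every agent in a finite set $\cN$ and every $S$ in a finite collection $\cS$, against benchmarks that are feasible with margin $|S|^{-1/4}$. The dependence on $|\cN|$ and $|\cS|$ is logarithmic, and the agents need only optimize against the current forecast.

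Their proof has three layers. The first is the unbiased prediction theorem of \citet{NRRX23}, which rests on a minimax argument and an experts algorithm with a separate regret bound for each expert. The second passes from expected to realized bias, using Freedman's inequality with a peeling argument and then Azuma's inequality. The third derives the agents' guarantees from two notions of calibration. The reduction of \citet{FP26} shortens the first layer, but it too bounds an expected bias, so substituting it leaves the other two in place. Appendix~\ref{app:related} discusses earlier work further.

\subsection{Our Results}

\paragraph{One Potential in Place of Three Layers}
We let gamblers stake fractions of their wealth on the \emph{realized} forecast errors. Their total wealth is positive and is affine in the next outcome. Because it is affine, gradient steps produce a randomized forecast under which it barely grows in expectation. Because it is positive, Markov's inequality bounds all the gamblers together, directly in terms of realized quantities. The gamblers bet on the agents' utilities and constraints themselves, so each guarantee then takes a few lines. The method is defensive forecasting \citep{VS05} with the multiplicative update of \citet{CMS07}. Section~\ref{sec:main} contains the entire proof and invokes no result from these or other papers.

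\paragraph{Better Dependence on the Margin}
Consider a gambler who bets that the forecast is too pessimistic whenever it declares an action $b$ infeasible. If $b$ is in fact always feasible with margin $\lambda$, this gambler never loses, and each bet multiplies her wealth by $1+\Omega(\lambda)$. So $b$ is wrongly excluded only $\tilde O(1/\lambda)$ times. Suppressing logarithmic factors, the resulting bounds compare as follows, where $\LU$ and $\LC$ are the Lipschitz constants of the utilities and constraints.\footnote{Theorem 3 of \citet{BLR25b} prints $\sqrt{|\cA||\cS|}$ where its proof gives $\sqrt{|\cA||S|}$. We use the latter.}
\begin{center}
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|l|l}
 & \citet{BLR25b}, Theorems 2 and 3 & Theorems \ref{thm:ccv} and \ref{thm:swap} below\\ \hline
Violation & $\LC\bigl(\sqrt{|\cA||S|}+|\cA||S|^{1/4}\bigr)+J\bigl(\frac{\LC|S|^{1/4}}{\lambda}+\frac{\LC^2}{\lambda^2}\bigr)$ & $\LC\sqrt{|S|}+\frac{\LC}{\lambda}$\\
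Swap regret & $\LU\bigl(\sqrt{|\cA||S|}+|\cA||S|^{1/4}\bigr)+J|\cA|\bigl(\frac{\LC|S|^{1/4}}{\lambda}+\frac{\LC^2}{\lambda^2}\bigr)$ & $\LU\sqrt{|\cA||S|}+|\cA|\frac{\LC}{\lambda}$
\end{tabular}
\end{center}
The model and the agents' decision rule are the same in both columns. Our forecaster is a different algorithm from theirs, and it also runs in polynomial time. The same two theorems cover benchmarks with no margin (Appendix~\ref{app:zero}). Appendix~\ref{app:cal} recovers the calibration statements of \citet{BLR25b}, although our proof does not use them.

\section{Model and Preliminaries}

We work in the model of \citet{BLR25b}. Features lie in a space $\cX$, outcomes lie in $\cY=[0,1]^d$, and the horizon is $T\ge2$. There are finite sets $\cA$ of actions and $\cN$ of agents. An agent consists of a utility $u:\cA\times\cY\to[0,1]$ and constraints $c_1,\dots,c_J:\cA\times\cY\to[-1,1]$. We leave the agent out of the notation.

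\begin{assumption}
For each action $a$, the functions $u(a,\cdot)$ and $c_j(a,\cdot)$ are affine, and are Lipschitz in the $\ell_\infty$ norm with constants $\LU>0$ and $\LC>0$ respectively. Thus their gradients satisfy $\|\nabla u(a)\|_1\le\LU$ and $\|\nabla c_j(a)\|_1\le\LC$.
\end{assumption}

Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary fixes a feature $x_t$ and a distribution $Y_t$ on $\cY$.
\item The forecaster sees $x_t$ and announces a random prediction $p_t\in\cY$.
\item Every agent takes an action $a_t$.
\item The outcome $y_t\sim Y_t$ is revealed. Given the past and step 1, it is independent of $p_t$.
\end{enumerate}
Each member $S$ of a finite collection $\cS$ of subsequences is specified by a known rule $h_S:[T]\times\cX\to\{0,1\}$, with $t\in S$ exactly when $h_S(t,x_t)=1$. For a margin $\lambda\ge0$, an agent's benchmark class on $S$ is
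\[
\cA_S^\lambda=\{b\in\cA: c_j(b,y_t)\le-\lambda\text{ for all }t\in S,\ j\in[J]\}.
\]

\begin{definition}[Violation and Swap Regret]
When $\cA_S^\lambda\neq\emptyset$, let
\[
\CCV(S)=\max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t),\qquad
\Reg_\swap(\lambda,S)=\max_{\phi:\cA\to\cA_S^\lambda}\sum_{t\in S}\bigl(u(\phi(a_t),y_t)-u(a_t,y_t)\bigr).
\]
\end{definition}

\begin{definition}[Dynamic Swap Regret]
A dynamic benchmark $\vec\phi$ with $K$ pieces (that is, $K-1$ changes) is a partition of $[T]$ into intervals $I_1,\dots,I_K$ together with maps $\phi_r:\cA\to\cA_{I_r}^{\lambda_r}$. We call $\lambda_1,\dots,\lambda_K$ its margins, and set
\[
\Reg_\dyn(\vec\phi)=\sum_{r=1}^K\sum_{t\in I_r}\bigl(u(\phi_r(a_t),y_t)-u(a_t,y_t)\bigr).
\]
\end{definition}

Restricting to constant maps gives the external versions of both regrets, so our bounds cover those too.

\section{Proposed Approach and Main Guarantees}\label{sec:main}

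\subsection{The Agents' Decision Rule}

Agents follow the stateless rule of \citet{BLR25b}. We state it with a tolerance $\eta\ge0$. Their main theorems are the case $\eta=0$, and their zero-margin theorems use $\eta>0$.

\begin{definition}[Constrained Best Response]
Let $F(p)=\{a\in\cA:c_j(a,p)\le\eta\text{ for all }j\}$. If $F(p)\ne\emptyset$, let $\CBR(p)$ maximize $u(\cdot,p)$ over $F(p)$, with ties broken by a fixed rule. The agent plays $a_t=\CBR(p_t)$ when $F(p_t)\neq\emptyset$, and plays arbitrarily otherwise.
\end{definition}

\subsection{Predictions That Resist Betting}

A \emph{bet} is a measurable map $v:[T]\times\cX\times\cY\to\mathbb R^d$ with $\|v\|_1\le1$ everywhere. Its \emph{payoff} in round $t$ is
\[
z_t(v)=\langle v(t,x_t,p_t),\,y_t-p_t\rangle\in[-1,1].
\]
Given a finite family $\cV$ of bets, we create one gambler for each $v\in\cV$ and each $k\in\{2,\dots,T\}$. She starts with wealth $1$ and always stakes a $1/k$ fraction of her wealth on $v$. Her wealth and the total wealth are
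\[
w_t(v,k)=\prod_{s\le t}\Bigl(1+\frac{z_s(v)}{k}\Bigr)>0,\qquad W_t=\sum_{v,k}w_t(v,k).
\]
The forecaster takes small steps in the direction of the gamblers' combined bet, and announces a random point of the resulting path. Below, $\Pi$ is Euclidean projection onto $\cY$, which clips each coordinate to $[0,1]$.

\medskip
\begin{algorithm}[H]
\For{$t=1$ \KwTo $T$}{
Observe $x_t$ and let $\displaystyle g_t(p)=\sum_{v,k}\frac{w_{t-1}(v,k)}{W_{t-1}}\cdot\frac{v(t,x_t,p)}{k}$\;
Set $m=dT^2$, $q_1=0$, and $q_{i+1}=\Pi\bigl(q_i+g_t(q_i)/T\bigr)$ for $i=1,\dots,m$\;
Announce $p_t=q_i$ for a uniformly random $i\in[m]$, and observe $y_t$\;
}
\caption{Forecasting against the bets $\cV$}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:bets}
Let $\delta\in(0,1)$ and $\ell=\ln(e|\cV|T/\delta)$. Against any adversary, with probability at least $1-\delta$, Algorithm~\ref{alg} ensures the following for every $v\in\cV$.
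\begin{enumerate}
\item[(a)] If $z_t(v)\ne0$ in at most $n$ rounds, then $\sum_t z_t(v)\le3\sqrt{n\ell}$.
\item[(b)] If $z_t(v)\ge0$ in every round, then $\sum_t z_t(v)\le4\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the definition of $g_t$, we have $\|g_t(p)\|_2\le1$ for all $p$, and
\[
W_t=W_{t-1}\bigl(1+\langle g_t(p_t),y_t-p_t\rangle\bigr).
\]
Projection does not increase the distance to any $y\in\cY$, so
\[
\|q_{i+1}-y\|_2^2\le\|q_i-y\|_2^2-\frac2T\langle g_t(q_i),y-q_i\rangle+\frac1{T^2}.
\]
Summing over $i\in[m]$ and using $\|q_1-y\|_2^2\le d$ gives
\[
\frac1m\sum_{i=1}^m\langle g_t(q_i),y-q_i\rangle\le\frac{T}{2m}\Bigl(d+\frac m{T^2}\Bigr)=\frac1T\qquad\text{for all }y\in\cY.
\]
Conditionally on the past, $x_t$ and $y_t$, the sampled index is uniform. Hence $\E W_t\le(1+1/T)\E W_{t-1}$, and $\E W_T\le eW_0\le e|\cV|T$. By Markov's inequality, $W_T\le e^\ell$ with probability at least $1-\delta$.

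On this event $\ln w_T(v,k)\le\ell$ for every gambler. Write $z_t=z_t(v)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
\begin{equation}\label{eq:key}
\sum_tz_t\le k\ell+\frac1k\sum_tz_t^2\qquad\text{for all }k\in\{2,\dots,T\}.
\end{equation}
For (a), we may assume $n\le T$. If $n\le\ell$, then $\sum_t z_t\le n\le\sqrt{n\ell}$. Otherwise $k=\lceil\sqrt{n/\ell}\,\rceil$ lies in $\{2,\dots,T\}$ and is at most $2\sqrt{n/\ell}$, so \eqref{eq:key} gives $\sum_tz_t\le k\ell+n/k\le3\sqrt{n\ell}$. For (b), take $k=2$ and use $z_t^2\le z_t$.
\end{proof}

\subsection{Theoretical Guarantees}

For each agent and each $S\in\cS$, we put the following bets into $\cV$, for all $a,b\in\cA$ and $j\in[J]$. At $(t,x,p)$, each bet takes the displayed value if $h_S(t,x)=1$ and the stated condition holds. Otherwise it is zero.
\begin{align*}
v^{\fea}_b&=-\nabla c_{j^*}(b)/\LC &&\text{if }b\notin F(p),\text{ where }j^*=\min\{j:c_j(b,p)>\eta\};\\
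v^{\con}_j&=\nabla c_j(\CBR(p))/\LC &&\text{if }F(p)\ne\emptyset;\\
v^{\swap}_{a,b}&=\bigl(\nabla u(b)-\nabla u(a)\bigr)/(2\LU) &&\text{if }b\in F(p)\text{ and }\CBR(p)=a.
\end{align*}
There are $|\cV|=|\cN||\cS|(|\cA|+J+|\cA|^2)$ bets, so
\[
1\le\ell=O\bigl(\ln(J|\cA||\cN||\cS|T/\delta)\bigr),
\]
and Algorithm~\ref{alg} uses a number of arithmetic operations polynomial in $d,T,J,|\cA|,|\cN|,|\cS|$.

\emph{From here on we work on the event of Theorem~\ref{thm:bets}.} Thus, with probability at least $1-\delta$, the statements below hold simultaneously for all agents, all $S\in\cS$, and all $\lambda\ge0$ such that $\lambda+\eta>0$ and $\cA_S^\lambda\ne\emptyset$.

We first show that the predictions seldom rule out a benchmark action. Let $M_b=|\{t\in S:b\notin F(p_t)\}|$.

\begin{lemma}\label{lem:excluded}
Every $b\in\cA_S^\lambda$ has $M_b\le 4\LC\ell/(\lambda+\eta)$.
\end{lemma}
\begin{proof}
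In each of the $M_b$ rounds counted, $v_b^\fea$ pays $\bigl(c_{j^*}(b,p_t)-c_{j^*}(b,y_t)\bigr)/\LC\ge(\eta+\lambda)/\LC$. In all other rounds it pays $0$. Apply Theorem~\ref{thm:bets}(b).
\end{proof}

\subsubsection{Bounding the Cumulative Constraint Violation}

If an agent overspends on actions that were predicted to be feasible, then some $v_j^\con$ profits.

\begin{theorem}\label{thm:ccv}
$\displaystyle \CCV(S)\le3\LC\sqrt{|S|\ell}+\frac{4\LC\ell}{\lambda+\eta}+\eta|S|$.
\end{theorem}
\begin{proof}
Fix $j\in[J]$ and $b\in\cA_S^\lambda$. For every $t\in S$,
\[
c_j(a_t,y_t)\le\LC\,z_t(v_j^\con)+\one[b\notin F(p_t)]+\eta.
\]
Indeed, if $F(p_t)\neq\emptyset$, then the first term on the right is $c_j(a_t,y_t)-c_j(a_t,p_t)$, and $c_j(a_t,p_t)\le\eta$. If $F(p_t)=\emptyset$, then the first term is $0$ and the second is $1$. Sum over $t\in S$. The bet vanishes outside $S$, so Theorem~\ref{thm:bets}(a) with $n=|S|$ and Lemma~\ref{lem:excluded} finish the proof.
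\end{proof}

\subsubsection{Bounding the Regret}

Likewise, if an agent regrets choosing $a$ when $b$ was available, then $v_{a,b}^\swap$ profits.

\begin{theorem}\label{thm:swap}
$\displaystyle \Reg_\swap(\lambda,S)\le6\LU\sqrt{|\cA||S|\ell}+\frac{4\LC|\cA|\ell}{\lambda+\eta}$.
\end{theorem}
\begin{proof}
Fix $\phi:\cA\to\cA_S^\lambda$ and $a\in\cA$. Let $b=\phi(a)$ and $S_a=\{t\in S:a_t=a\}$. For every $t\in S_a$,
\[
u(b,y_t)-u(a,y_t)\le2\LU\,z_t(v_{a,b}^\swap)+\one[b\notin F(p_t)].
\]
Indeed, if $b\in F(p_t)$, then $a=\CBR(p_t)$, and the first term on the right exceeds the left side by $u(a,p_t)-u(b,p_t)\ge0$. If $b\notin F(p_t)$, then the right side is $1$. The bet vanishes outside $S_a$, so by Theorem~\ref{thm:bets}(a) and Lemma~\ref{lem:excluded}, the sum over $S_a$ is at most $6\LU\sqrt{|S_a|\ell}+4\LC\ell/(\lambda+\eta)$. Now sum over $a$, using $\sum_a\sqrt{|S_a|}\le\sqrt{|\cA||S|}$.
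\end{proof}

With $\eta=0$, and since $\sqrt\ell\le\ell$, these two theorems imply the violation and regret bounds of \citet{BLR25b} term by term, including the logarithmic factor. The adaptive and dynamic bounds follow by choosing the margin. Write $C=6\LU\sqrt{|\cA|\ell}+4\LC|\cA|\ell$.

\begin{corollary}\label{cor:dyn}
Let $\eta=0$. For every nonempty $S\in\cS$ and every $\lambda\ge|S|^{-1/2}$ with $\cA_S^\lambda\neq\emptyset$,
\[
\Reg_\swap(\lambda,S)\le C\sqrt{|S|},\qquad \CCV(S)\le7\LC\ell\sqrt{|S|}.
\]
If $\cS$ consists of all intervals of $[T]$, then $\ell=O(\ln(J|\cA||\cN|T/\delta))$, and every dynamic benchmark with $K$ pieces and margins $\lambda_r\ge|I_r|^{-1/2}$ gives
\[
\Reg_\dyn(\vec\phi)\le C\sqrt{KT},\qquad\CCV([T])\le7\LC\ell\sqrt{KT}.
\]
\end{corollary}
\begin{proof}
For the first pair of bounds, put $1/\lambda\le\sqrt{|S|}$ in Theorems~\ref{thm:ccv} and~\ref{thm:swap}. For the second pair, note that $|\cS|\le T^2$, add the first pair over $I_1,\dots,I_K$, and use $\sum_r\sqrt{|I_r|}\le\sqrt{KT}$.
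\end{proof}

\begin{remark}
Corollaries 1--4 of \citet{BLR25b} use the larger margin $|S|^{-1/4}$, so Corollary~\ref{cor:dyn} implies their subsequence, adaptive and dynamic bounds.
\end{remark}

\appendix

\section{Additional Related Work}\label{app:related}

The closest work is \citet{BLR25b}. Besides the model and the decision rule, we take from it the plan of separately counting the rounds in which a benchmark action is predicted to be infeasible, and the passage from intervals to dynamic regret. They bound that count $M$, one constraint at a time, by comparing a drift of $\lambda M$ with a calibration error of order $\sqrt M$. This comparison is the source of their $1/\lambda^2$ term. Lemma~\ref{lem:excluded} uses instead the fact that the payoffs all have the same sign.

The techniques in Theorem~\ref{thm:bets} are known. Forecasting so that a gambler cannot grow rich is called defensive forecasting. \citet{VS05} prove a general randomized version by the minimax theorem, and \citet{Vov07} traces the idea to Levin and to Foster and Vohra. The product form of the wealth, and its analysis through $\ln(1+x)\ge x-x^2$, come from the Prod algorithm of \citet{CMS07}. Mixing over learning rates is also standard \citep{KE15}. So is the use of a second-order inequality such as \eqref{eq:key} to obtain fast rates; see \citet{GSE14}, and \citet{Oko26} for multicalibration.

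The one-round problem solved by Algorithm~\ref{alg} is an expected variational inequality \citep{Zha25}, also called an outgoing minimax problem \citep{FH21}. It is known that online linear optimization solves such problems, and our telescoping sum is that of \citet{Zin03}. \citet{FP26} combine a solver for these problems with an arbitrary online learner to obtain multicalibration, and Algorithm~\ref{alg} follows that pattern. They also bound unconstrained regret with one test per deviation, and $v_{a,b}^\swap$ is a constrained analogue of their tests.

Our contribution is to show that these tools, applied to realized payoffs and to the three kinds of bets above, give the whole constrained theorem directly and with better rates.

\section{Analysis for the Zero-Margin Benchmark}\label{app:zero}

No further argument is needed for $\lambda=0$. For any $\eta>0$, Theorems~\ref{thm:ccv} and~\ref{thm:swap} imply, term by term, the explicit bounds in Theorems 5 and 6 of \citet{BLR25b}. They choose $\eta=T^{-1/3}$ and obtain $\tilde O(T^{2/3})$. Our bounds allow the choice $\eta=T^{-1/2}$, which gives
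\[
\Reg_\swap(0,S)\le C\sqrt T,\qquad\CCV(S)\le(7\LC\ell+1)\sqrt T
\]
whenever $\cA_S^0\neq\emptyset$. If $\cS$ consists of all intervals and $\vec\phi$ has $K$ pieces with zero margins, then summing over the pieces gives, for any $\eta>0$,
\[
\Reg_\dyn(\vec\phi)\le6\LU\sqrt{|\cA|KT\ell}+\frac{4\LC|\cA|K\ell}{\eta},\qquad
\CCV([T])\le3\LC\sqrt{KT\ell}+\frac{4\LC K\ell}{\eta}+\eta T.
\]
With $\eta=T^{-1/2}$ both are $\tilde O(K\sqrt T)$, compared with their dynamic regret of $\tilde O(KT^{2/3})$. If $K$ is known in advance, then $\eta=\sqrt{K/T}$ makes both $\tilde O(\sqrt{KT})$.

\section{Recovering the Calibration Statements}\label{app:cal}

\citet{BLR25b} also show that calibrated predictions can be produced, and that any calibrated predictions give the agents guarantees. We record both facts for completeness. As their analysis requires, fix a default value of $\CBR(p)$ for $F(p)=\emptyset$, and let $a_t=\CBR(p_t)$ in all rounds. Put
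\[
S_a=\{t\in S:a_t=a\},\qquad S_{b,j}=\{t\in S:c_j(b,p_t)>\eta\}.
\]
Decision calibration and infeasibility calibration ask, respectively, that for all agents and all $S,a,b,j$,
\begin{equation}\label{eq:cal}
\Bigl\|\sum_{t\in S_a}(y_t-p_t)\Bigr\|_\infty\le\alpha(|S_a|),\qquad
\Bigl\|\sum_{t\in S_{b,j}}(y_t-p_t)\Bigr\|_\infty\le\beta(|S_{b,j}|).
\end{equation}

\paragraph{Producing calibrated predictions}
Membership of $t$ in each of these sets is a function of $(t,x_t,p_t)$. For each set and each standard basis vector $e_i$, add to $\cV$ the two bets that equal $\pm e_i$ on the set and $0$ off it. Theorem~\ref{thm:bets}(a) then gives \eqref{eq:cal} with $\alpha(n)=\beta(n)=3\sqrt{n\ell}$, where now $\ell=O(\ln(dJ|\cA||\cN||\cS|T/\delta))$. This is the guarantee of their Theorems 1 and 4 without the additive $|S|^{1/4}$ term.

\paragraph{Using calibrated predictions}
This paragraph condenses their own argument. Suppose that some sequence of predictions satisfies \eqref{eq:cal}, that $\alpha$ is concave, and that $x/\beta(x)$ is increasing with inverse $f_\beta$. Let $f=f_\beta(\LC/(\lambda+\eta))$. For $b\in\cA_S^\lambda$,
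\[
(\lambda+\eta)|S_{b,j}|\le\Bigl\langle\nabla c_j(b),\sum_{t\in S_{b,j}}(p_t-y_t)\Bigr\rangle\le\LC\,\beta(|S_{b,j}|),
\]
so $|S_{b,j}|\le f$ and $M_b\le Jf$. Next, for any vectors $\theta_a$ with $\|\theta_a\|_1\le L$,
\[
\sum_{t\in S}\langle\theta_{a_t},y_t-p_t\rangle\le L\sum_a\alpha(|S_a|)\le L|\cA|\,\alpha(|S|/|\cA|).
\]
With $\theta_a=\nabla c_j(a)$, or $\theta_a=\nabla u(\phi(a))-\nabla u(a)$, this bounds the cost of replacing $y_t$ by $p_t$ in the violation, or in the regret against $\phi$. After that replacement, the decision rule bounds the violation by $\eta|S|+M_b$ and the regret by $\sum_aM_{\phi(a)}$. Therefore
\[
\CCV(S)\le\LC|\cA|\,\alpha(|S|/|\cA|)+Jf+\eta|S|,\qquad
\Reg_\swap(\lambda,S)\le2\LU|\cA|\,\alpha(|S|/|\cA|)+J|\cA|f,
\]
which are the conditional parts of their Theorems 2, 3, 5 and 6.

\end{document}
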